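# Deep Linear Networks for Principal Component Analysis: The Local Minima of the Nested Loss at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Oftadeh et al. (2020) trained a linear network with one hidden layer by summing its squared error over all prefixes of that layer. For generic data, they proved that every local minimum is global and consists of ordered eigenvectors. We determine what becomes of this theorem for arbitrary depth, widths and data, with an independent random prefix in each hidden layer. The ordering always survives: at every second-order critical point, all subnetworks are truncations of one list of leading eigenvectors. Global optimality can fail, because the list may stop early. For distinct eigenvalues, we give a necessary and sufficient combinatorial condition on the architecture for a local minimum to stop at any prescribed rank. Finally, we prove that a balancing penalty of any positive strength removes all non-global local minima without biasing the solution. This restores the full theorem for every architecture and every data set.

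## 1 Introduction

A linear autoencoder trained on squared error finds the principal subspace of its data, but not the individual principal directions (Baldi & Hornik, 1989). One remedy is to ask every prefix of the hidden layer to reconstruct the data. Rippel et al. (2014) introduced this idea as nested dropout. Prefix training is also used in Matryoshka representations (Kusupati et al., 2022), and in many layers at once in slimmable networks and ordered dropout (Yu et al., 2019; Horváth et al., 2021).

The landscape theory of these losses concerns one hidden layer. Oftadeh et al. (2020, Theorem 2) showed that, with equally weighted prefixes, all local minima are global and have ordered eigenvectors as decoder columns. They assumed invertible covariances, distinct eigenvalues and nonzero decoder columns. Bao et al. (2020) treated general prefix weights and studied conditioning. Horváth et al. (2021), Talukder et al. (2026) and Zaccone et al. (2026a) described global optima of two-factor models. For deep networks, Zaccone et al. (2026b) showed that the chain of truncated singular value decompositions can be represented. We know of no earlier description of the local minima of the nested loss beyond one hidden layer.

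Without prefixes, depth is well understood. It creates no non-global local minima (Kawaguchi, 2016; Laurent & von Brecht, 2018; Trager et al., 2020; Lejay et al., 2026), and second-order critical points solve rank-constrained regression problems (Achour et al., 2024). Oftadeh et al. expected results on more complex networks to carry over to their loss.

We show that this expectation is only partly right. Depth and nesting are each harmless, but together they create non-global local minima, already with two hidden layers of width two. We determine which maps these minima compute, when they occur, and how to remove them.

Several tools are borrowed. Perturbing weights without changing the network's output follows Laurent & von Brecht (2018). Local minima caused by redundant units go back to Fukumizu & Amari (2000), and our colouring of units is modelled on the decomposition of Kalman (1963). The penalty is a blockwise form of a standard balancing term (Tu et al., 2016). Lindsey & Menon (2025) study balancing flows for unmasked deep networks.

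## 2 The Deep Loss Function and Summary of Final Results

Let $X\in\mathbb R^{d_0\times m}$ and $Y\in\mathbb R^{d_H\times m}$ be arbitrary, where $H\ge2$. Let $W=(W_1,\dots,W_H)$ with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$. Each hidden layer $1\le\ell\le H-1$ has a random width $k_\ell\in\{1,\dots,d_\ell\}$. Its mask $P_\ell=I_{k_\ell;d_\ell}$ is the diagonal matrix with $k_\ell$ ones followed by zeros.

The widths are independent and have arbitrary laws. After deleting units that are never used, we have $\Pr(k_\ell=d_\ell)>0$. Define

$$
G=W_HP_{H-1}W_{H-1}\cdots P_1W_1,\qquad L(W)=\mathbb E\,\|Y-GX\|^2. \tag{1}
$$

Norms are Frobenius, and a prime denotes transposition. For $H=2$ and $k_1$ uniform on $\{1,\dots,p\}$, the loss of Oftadeh et al. is $pL$.

The possible values of $k_\ell$ cut layer $\ell$ into consecutive *blocks* of units that are kept or dropped together. A layer is *unmasked* if it has one block, and *fully masked* if all its blocks are singletons. Let $\Gamma_\ell$ be the block-diagonal part of $W_{\ell+1}'W_{\ell+1}-W_\ell W_\ell'$, and set

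$$
\Omega(W)=\sum_{\ell=1}^{H-1}\|\Gamma_\ell\|^2. \tag{2}
$$

Write $\Sigma_{xx}=XX'$, $\Sigma_{yx}=\Sigma_{xy}'=YX'$ and $\Sigma_{yy}=YY'$. Using the pseudoinverse, put

$$
\hat Y=\Sigma_{yx}\Sigma_{xx}^{+}X,\qquad \Sigma=\hat Y\hat Y'=\Sigma_{yx}\Sigma_{xx}^{+}\Sigma_{xy}.
$$

For an autoencoder, $\hat Y=X$ and $\Sigma=\Sigma_{xx}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let

$$
\kappa=\min_\ell k_\ell,\qquad \tau_i=\Pr(\kappa\ge i),\qquad \rho=\min(\operatorname{rank}\Sigma,d_1,\dots,d_{H-1}).
$$

**Definition 1.** For $0\le r\le\rho$, the weights are *$r$-ordered* if there are orthonormal vectors $u_1,\dots,u_r$ with $\Sigma u_i=\lambda_iu_i$ such that, for all masks,

$$
GX=\sum_{i\le\min(\kappa,r)}u_iu_i'\hat Y. \tag{3}
$$

Such weights have loss $L_r=\operatorname{Tr}\Sigma_{yy}-\sum_{i\le r}\tau_i\lambda_i$. They exist: route direction $i$ through unit $i$ of every layer. Since $\operatorname{rank}G\le\kappa$, the Eckart–Young theorem gives $L_0>\dots>L_\rho=\min L$.

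> **Claim.** The following hold for all data, depths, widths and laws of the independent masks.
>
> 1. Every local minimum of $L$ is $r$-ordered for some $r$.
> 2. A value $r<\rho$ occurs only if the architecture contains an $r$-trap (Definition 2). When $\lambda_r>\lambda_{r+1}$, this condition is also sufficient.
> 3. For every $\mu>0$, every local minimum of $L+\mu\Omega$ is $\rho$-ordered and globally minimizes both $L$ and $L+\mu\Omega$.

## 3 Notation

"For all masks" means for all values of $(k_1,\dots,k_{H-1})$ with positive probability. We write $a\wedge b=\min(a,b)$ and $\bar G=\mathbb EG$. A *second-order critical point* has zero gradient and positive semidefinite Hessian.

The decoder and encoder at layer $\ell$ are

$$
A_\ell=W_HP_{H-1}\cdots P_{\ell+1}W_{\ell+1},\qquad B_\ell=W_\ell P_{\ell-1}\cdots P_1W_1 .
$$

Thus $G=A_\ell P_\ell B_\ell$, with three independent factors. Their Gram matrices are

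$$
Q_\ell=\mathbb E[P_\ell A_\ell'A_\ell P_\ell],\qquad R_\ell=\mathbb E[P_\ell B_\ell\Sigma_{xx}B_\ell'P_\ell].
$$

Finally, $T_\ell=\mathbb EP_\ell$, which is invertible, and $(S_\ell)_{ij}=\Pr(k_\ell\ge\max(i,j))$.

## 4 Main Theorems

We first settle one hidden layer without assumptions. An induction from both ends of the network then gives the ordering at any depth. After that, only the rank $r$ remains to be determined.

**Proposition 1.** *If $H=2$, every second-order critical point of $L$ is $\rho$-ordered.*

See Appendix A.2 for the proof.

**Theorem 1.** *For every $H\ge2$, every second-order critical point of $L$ is $r$-ordered for some $r\le\rho$.*

See Appendix A.3 for the proof.

*Remark 1.* The eigenvectors can be read from the weights. Suppose layer $\ell$ is fully masked and $i\le r$. Keep all other layers at full width, and subtract (3) at $k_\ell=i-1$ from (3) at $k_\ell=i$. For some $c_i\neq0$, column $i$ of $W_H\cdots W_{\ell+1}$ is then $c_iu_i$, and row $i$ of $W_\ell\cdots W_1X$ is $c_i^{-1}u_i'\hat Y$. In particular, Proposition 1 contains Theorem 2 of Oftadeh et al.

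The next definition involves only the widths and the blocks.

**Definition 2.** Let $0\le r<\min(d_1,\dots,d_{H-1})$, and call units $1,\dots,r$ of each hidden layer *active*. An *$r$-trap* consists of hidden layers $s<t$ and a colouring of some inactive units in layers $s,\dots,t$, each either red or blue. Writing $\mathrm{red}_\ell$ and $\mathrm{blue}_\ell$ for the counts in layer $\ell$, we require:

- **(T1)** All inactive units of layer $s$ are red, and all inactive units of layer $t$ are blue.
- **(T2)** For $s\le\ell<t$, each block of layer $\ell$ has at most $r+\mathrm{red}_{\ell+1}$ units that are active or red.
- **(T3)** For $s<\ell\le t$, each block of layer $\ell$ has at most $r+\mathrm{blue}_{\ell-1}$ units that are active or blue.

There is no $0$-trap, since (T2) would propagate $\mathrm{red}_t=0$ back to layer $s$.

**Theorem 2.** *Let $r<\rho$. If $L$ has an $r$-ordered local minimum, then an $r$-trap exists. Conversely, if an $r$-trap exists and $\lambda_r>\lambda_{r+1}$, then $L$ has an $r$-ordered local minimum.*

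See Appendix A.4 for the proof.

*Remark 2.* In our construction, red units receive no signal but can affect the output. Blue units receive signal but cannot affect the output. A new principal direction must cross both layer $s$ and layer $t$, and each crossing disturbs the existing fit at quadratic cost. The connections can be chosen so that the gain is of smaller order.

**Corollary 1.** *Suppose $\lambda_1>\dots>\lambda_\rho$. Non-global local minima occur at exactly the following ranks $r<\rho$.*

1. *If at least two layers are fully masked: all $r\ge1$.*
2. *If $H=3$: all $r$ at least as large as the largest block.*
3. *If layer $j$ is fully masked and the others are unmasked: all $r\ge\max(1,e+f-d_j)$. Here $e$ and $f$ are the smallest hidden widths before and after layer $j$, with $\min\emptyset=\infty$.*

*For arbitrary data and any law of $k_j$, all local minima are global if the other layers are unmasked and $d_j\le\max(e,f)$.*

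Thus nesting only the bottleneck of a deep autoencoder is always safe. The failure in item 1 also occurs when the layers share one width, as they do in slimmable networks.

**Proposition 2.** *Let all hidden widths equal $p$. Insert the same mask $I_{k;p}$ in at least two hidden layers and leave the rest unmasked, where $k$ takes every value in $\{1,\dots,p\}$. For each $1\le r<\rho$ with $\lambda_r>\lambda_{r+1}$, the resulting loss has a non-global $r$-ordered local minimum.*

See Appendix A.5 for both proofs.

Although (1) may average exponentially many subnetworks, the Hadamard-product formula of Oftadeh et al. extends to it.

**Lemma 1.** *With $R_0=\Sigma_{xx}$, we have $R_\ell=S_\ell\circ(W_\ell R_{\ell-1}W_\ell')$ and*

$$
L=\operatorname{Tr}\Sigma_{yy}-2\operatorname{Tr}(W_HT_{H-1}W_{H-1}\cdots T_1W_1\Sigma_{xy})+\operatorname{Tr}(W_HR_{H-1}W_H').
$$

*Hence $L+\mu\Omega$ can be evaluated with $O(H)$ matrix products.*

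*Proof.* Expand the square, and use independence and $\mathbb E[P_\ell NP_\ell]=S_\ell\circ N$. ∎

**Theorem 3.** *For every $\mu>0$, the local minima of $L+\mu\Omega$ are exactly the $\rho$-ordered weights with $\Omega=0$. Such weights exist, and all of them are global minima, with value*

$$
\operatorname{Tr}\Sigma_{yy}-\sum_{i=1}^{\rho}\lambda_i\prod_{\ell=1}^{H-1}\Pr(k_\ell\ge i).
$$

See Appendix A.6 for the proof.

## 5 A Worked Example

Take $X=Y=\operatorname{diag}(\sqrt{\lambda_1},\sqrt{\lambda_2})$ with $\lambda_1>\lambda_2>0$. Use two hidden layers of width two, with $k_1,k_2$ independent and uniform on $\{1,2\}$. Consider

$$
W_1=W_3=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad W_2=\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

All four subnetworks project onto the first principal direction. The second unit is red in layer 1 and blue in layer 2. Up to reciprocal rescaling of $W_1$ and $W_3$, this is the local minimum constructed in Appendix A.4.

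Its loss is $\lambda_2$, whereas the minimum is $\tfrac34\lambda_2$. By Corollary 1, it stops being a local minimum if either mask is removed. It also has $\Omega=10$, so the penalty eliminates it.

## 6 Conclusion

The nested loss orders the eigenvectors at every depth, but a deep network may settle on too few of them. For distinct eigenvalues, the widths and blocks alone decide at which ranks below $\rho$ this happens. A balancing penalty prevents it for all data.

Three questions are left open. The converse in Theorem 2 does not cover a tie $\lambda_r=\lambda_{r+1}$. For dependent masks we prove only Proposition 2. Finally, we make no claim about convergence, since for $H\ge3$ there are saddles with no negative curvature, such as the origin.

## Appendix A: Proofs

### A.1 Preliminaries

**Whitening.** If $X=0$, then $L$ is constant and all weights are $\rho$-ordered with $\rho=0$. Otherwise write $X=X_0V_0'$, where $X_0$ has full column rank and $V_0'V_0=I$. Put $M=YV_0$. Then $\hat Y=MV_0'$, $\Sigma=MM'$, and

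$$
\|Y-GX\|^2=\|Y\|^2-\|M\|^2+\|M-GX_0\|^2 .
$$

The map $W_1\mapsto W_1X_0$ is a linear surjection. It therefore preserves local minimality and second-order criticality in both directions. It also preserves $Q_\ell$ and $R_\ell$.

So in A.1–A.5 we take $X=I$ and $Y=M$. Equation (3) becomes

$$
G=M_{\kappa\wedge r},\qquad M_j=\sum_{i\le j}\sigma_iu_iv_i',
$$

for some singular value decomposition (SVD) of $M$ with $\sigma_i=\sqrt{\lambda_i}$. This problem is symmetric under transposing all matrices and reversing the layers.

**Lemma 2.** *At a second-order critical point,*

$$
C_{\rm out}:=\mathbb E[GG']=M\bar G',\qquad C_{\rm in}:=\mathbb E[G'G]=\bar G'M .
$$

*Moreover, there is an SVD $M=\sum_i\sigma_iu_iv_i'$, with positive nonincreasing $\sigma_i$, such that $\bar G=\sum_i g_iu_iv_i'$ and $g_1\ge g_2\ge\dots\ge0$.*

*Proof.* The two identities express stationarity under left multiplication of $W_H$ and right multiplication of $W_1$.

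The matrix $C_{\rm out}MM'=MC_{\rm in}M'$ is symmetric, so $C_{\rm out}$ commutes with $MM'$. Choose a common orthonormal eigenbasis $u_i$ of the range of $M$, and put $v_i=M'u_i/\sigma_i$. Since $\bar GM'=C_{\rm out}\succeq0$, we get $\bar Gv_i=g_iu_i$ with $g_i\ge0$. If $Mx=0$, then $\mathbb E\|Gx\|^2=x'C_{\rm in}x=0$, so $\bar Gx=0$. Hence $\bar G=\sum_i g_iu_iv_i'$.

Rotate the output plane $(u_i,u_j)$ and the input plane $(v_i,v_j)$ by the same angle $\theta$. This changes $L$ by $2(\sigma_i-\sigma_j)(g_i-g_j)\sin^2\theta$. The coefficient must be nonnegative, so the two sequences can be sorted together. ∎

For a given $r$, let $U=[u_1,\dots,u_r]$ and $V=[v_1,\dots,v_r]$. Put $U_\perp=I-UU'$, $V_\perp=I-VV'$, and

$$
\nu(N)^2=\|U_\perp N\|^2+\|NV_\perp\|^2 .
$$

**Lemma 3.** *If $\lambda_r>\lambda_{r+1}$, there is $c\in(0,\tfrac12]$ such that, whenever $\operatorname{rank}N\le j\le r$,*

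$$
\|M-N\|^2\ge\|M-M_j\|^2+c\,\nu(N)^2 .
$$

*Proof.* Let $\Pi$ be an orthogonal projector of rank $j$ with $N\Pi=N$, and let $\gamma=\lambda_r-\lambda_{r+1}$. The largest $r$ eigenvalues of $M'M+\gamma V_\perp$ are $\lambda_1,\dots,\lambda_r$. Ky Fan's maximum principle therefore gives

$$
\operatorname{Tr}(M'M\Pi)+\gamma\|\Pi V_\perp\|^2\le\sum_{i\le j}\lambda_i .
$$

It follows that

$$
\|M-N\|^2-\|M-M_j\|^2\ge\|M\Pi-N\|^2+\gamma\|\Pi V_\perp\|^2 .
$$

Since $\|NV_\perp\|\le\|M\Pi-N\|+\sigma_1\|\Pi V_\perp\|$, the right side is at least a fixed positive multiple of $\|NV_\perp\|^2$. Average this bound with its transposed version. ∎

For a block $b$, let $z_b$ be the vector $z$ with its entries outside $b$ set to zero. Subtracting consecutive masks shows that

$$
z\in\ker Q_\ell\iff A_\ell z_b=0\ \text{ for all blocks } b \text{ and all masks}. \tag{4}
$$

The transposed statement holds for $R_\ell$. In particular, both kernels are direct sums over blocks.

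### A.2 Proof of Proposition 1

Number the blocks $1,\dots,q$, and let $w_j>0$ be the probability that exactly the first $j$ blocks are kept. Let $A^{(j)}$ and $B^{(j)}$ be the columns of $W_2$ and the rows of $W_1$ in block $j$. Put

$$
\Delta_j=A^{(j)}B^{(j)},\qquad N_j=M-\Delta_1-\dots-\Delta_j,\qquad \bar N_j=\sum_{i\ge j}w_iN_i,\qquad\Delta_{q+1}=N_q .
$$

**Orthogonality.** Stationarity says that $A^{(j)\prime}\bar N_j=0$ and $\bar N_jB^{(j)\prime}=0$. For any vector $x$, substituting $N_i=N_j-\sum_{j<h\le i}\Delta_h$ in one factor gives

$$
\sum_{i\ge j}w_i\|N_ix\|^2
=\langle N_jx,\bar N_jx\rangle-\sum_{j<h\le q}\langle\Delta_hx,\bar N_hx\rangle
=\langle N_jx,\bar N_jx\rangle. \tag{5}
$$

Taking $x$ in the row space of $B^{(j)}$ yields $N_i\Delta_j'=0$ for $i\ge j$. By symmetry, $\Delta_j'N_i=0$ too. Hence $\Delta_1,\dots,\Delta_{q+1}$ have pairwise orthogonal row spaces and pairwise orthogonal column spaces. They sum to $M$, so their SVDs together form an SVD of $M$.

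**Order.** Let $j<h\le q+1$. Take singular triples $(\sigma,u,v)$ of $\Delta_j$ and $(\tilde\sigma,\tilde u,\tilde v)$ of $\Delta_h$, with $\sigma,\tilde\sigma>0$. Rotate $(u,\tilde u)$ by an angle $\theta$ to $(u_\theta,\tilde u_\theta)$.

Replace the term $uu'M$ of $\Delta_j$ by $u_\theta u_\theta'M$. This is achieved by the smooth change

$$
A^{(j)}\mapsto\big(I+(u_\theta-u)u'\big)A^{(j)},\qquad
B^{(j)}\mapsto B^{(j)}\big(I+v(M'u_\theta/\sigma-v)'\big).
$$

If $h\le q$, likewise replace $\tilde u\tilde u'M$ by $\tilde u_\theta\tilde u_\theta'M$ in $\Delta_h$, so that $\Delta_j+\Delta_h$ is unchanged. Only the residuals $N_i$ with $j\le i<h$ change, and each squared norm changes by $(\sigma^2-\tilde\sigma^2)\sin^2\theta$. Thus $\sigma\ge\tilde\sigma$.

**Full blocks.** Suppose $\operatorname{rank}\Delta_j$ is smaller than the size of block $j$. After transposing if necessary, $A^{(j)}z=0$ for a unit vector $z$. Add $\theta yz'$ to $A^{(j)}$ and $\theta zx'$ to $B^{(j)}$. The coefficient of $\theta^2$ in the loss is

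$$
\Big(\sum_{i\ge j}w_i\Big)\|yz'B^{(j)}\|^2-2y'\bar N_jx .
$$

It is nonnegative for all $x,y$ only if $\bar N_j=0$. In that case (5) gives $N_i=0$ for all $i\ge j$.

The blocks are therefore filled with singular triples in nonincreasing order, until either the units or the triples run out. This says that $G=M_{k_1\wedge\rho}$. ∎

### A.3 Proof of Theorem 1

We induct on $H$, for all data simultaneously. Proposition 1 is the base case, so let $H\ge3$.

Take the SVD of Lemma 2, and let $r$ be the number of nonzero $g_i$. Both $C_{\rm out}$ and $C_{\rm in}$ have rank $r$ and nonincreasing eigenvalues $\sigma_ig_i$, with eigenvectors $u_i$ and $v_i$ respectively. Define

$$
U_{[j]}=\sum_{i\le j\wedge r}u_iu_i',\quad V_{[j]}=\sum_{i\le j\wedge r}v_iv_i',\quad
\kappa^+=\min_{\ell\ge2}k_\ell,\quad\kappa^-=\min_{\ell\le H-2}k_\ell .
$$

Freeze $W_1$, and let $\pi_k=\Pr(k_1=k)$. The remaining weights are second-order critical for the loss of depth $H-1$ whose inputs and outputs are the concatenations

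$$
\big[\sqrt{\pi_k}\,I_{k;d_1}W_1\big]_k\qquad\text{and}\qquad\big[\sqrt{\pi_k}\,M\big]_k .
$$

By induction, there are $r'\le\min(d_2,\dots,d_{H-1})$, orthonormal vectors $f_i$, and a matrix $F$ depending only on $k_1$, such that

$$
G=\sum_{i\le\kappa^+\wedge r'}f_if_i'F,\qquad \mathbb E[FF']f_i=\eta_if_i,\qquad\eta_1\ge\dots\ge\eta_{r'}>0 .
$$

Independence gives

$$
C_{\rm out}=\sum_{i\le r'}\Pr(\kappa^+\ge i)\,\eta_i\,f_if_i',
$$

so $r'=r$. These eigenvalues drop strictly after each possible value $j$ of $\kappa^+\wedge r$. For such $j$, the leading $j$-dimensional eigenspace of $C_{\rm out}$ is unique, and hence $\sum_{i\le j}f_if_i'=U_{[j]}$. Displaying the dependence on the widths, we obtain

$$
G(k_1,\dots,k_{H-1})=U_{[\kappa^+]}\,G(k_1,d_2,\dots,d_{H-1}). \tag{6}
$$

The transposed argument gives $r\le\min(d_1,\dots,d_{H-2})$ and

$$
G(k_1,\dots,k_{H-1})=G(d_1,\dots,d_{H-2},k_{H-1})\,V_{[\kappa^-]}. \tag{7}
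$$

Because $H\ge3$, the two bounds on $r$ cover all hidden layers, so $r\le\rho$. Applying (7) to the last factor of (6) gives

$$
G=U_{[\kappa^+]}KV_{[k_1]},\qquad K=W_H\cdots W_1 .
$$

For $i,j\le r$, taking expectations yields

$$
u_i'\bar Gv_j=\Pr(\kappa^+\ge i)\Pr(k_1\ge j)\,u_i'Kv_j .
$$

Both probabilities are positive, and $\bar G$ is diagonal in these bases. Therefore $G=\sum_{i\le\kappa\wedge r}\gamma_iu_iv_i'$, where $\gamma_i=g_i/\tau_i>0$. Finally, $C_{\rm out}=M\bar G'$ reads $\tau_i\gamma_i^2=\tau_i\gamma_i\sigma_i$. Thus $\gamma_i=\sigma_i$. ∎

### A.4 Proof of Theorem 2

#### The necessary condition

Let $W$ be an $r$-ordered local minimum with $r<\rho$.

**Step 1: the colouring.** Fix a block $b$ of layer $\ell$, and let $r_b$ be its number of active units. Stack vertically, over all masks, the submatrices of $A_\ell$ with columns in $b$, and call the result $\mathbf A_b$. Concatenate horizontally the submatrices of $B_\ell$ with rows in $b$ to obtain $\mathbf B_b$. Let $\alpha_b$ and $\beta_b$ be their ranks.

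Subtracting consecutive masks at layer $\ell$ shows that the submatrices forming $\mathbf A_b\mathbf B_b$ are

$$
\sum_{i\in b,\ i\le r}\big(\mathbf 1[k_j\ge i\ \ \forall j>\ell]\,\sigma_iu_i\big)\big(\mathbf 1[k_j\ge i\ \ \forall j<\ell]\,v_i\big)' .
$$

So $\mathbf A_b\mathbf B_b$ is a sum of $r_b$ rank-one matrices. Its submatrix at full widths has rank $r_b$, and hence so does the product. Together with Sylvester's rank inequality, this gives

$$
\alpha_b,\beta_b\ge r_b,\qquad\alpha_b+\beta_b\le|b|+r_b .
$$

We may thus colour $\alpha_b-r_b$ inactive units of $b$ red and $\beta_b-r_b$ others blue. By (4),

$$
\operatorname{rank}Q_\ell=r+\mathrm{red}_\ell,\quad \operatorname{rank}R_\ell=r+\mathrm{blue}_\ell,\quad
\operatorname{rank}Q_\ell+\operatorname{rank}R_\ell\le d_\ell+r<2d_\ell. \tag{8}
$$

The identity $A_\ell=A_{\ell+1}P_{\ell+1}W_{\ell+1}$ implies $\alpha_b\le\operatorname{rank}Q_{\ell+1}$, which is (T2). Symmetry gives (T3).

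For (T1), it suffices to find $s\le t$ with $Q_s\succ0$ and $R_t\succ0$. Indeed, (8) then excludes $s=t$.

**Step 2: a consequence of local minimality.** Put $u=u_{r+1}$ and $v=v_{r+1}$. Define

$$
x_0=v,\quad x_\ell=T_\ell W_\ell x_{\ell-1},\qquad y_H=u,\quad y_\ell=T_\ell W_{\ell+1}'y_{\ell+1}.
$$

As a function of the weights, $u'\bar Gv=y_\ell'W_\ell x_{\ell-1}$ for each $\ell$.

Any sufficiently close point with the same $G$ for all masks is also a local minimum. Since $Gv=0$, this applies to the change $W_1\mapsto W_1(I+\varepsilon vv')$. Hence $W$ is critical for $\mathbb E\|M-G(I+\varepsilon vv')\|^2$ whenever $\varepsilon$ is small.

Subtract the stationarity condition at $\varepsilon=0$. For every variation $\dot G$ induced by the weights, we get

$$
0=\mathbb E\langle(M-G)vv',\dot G\rangle=\sigma_{r+1}\,u'(\mathbb E\dot G)v .
$$

Consequently,

$$
y_\ell x_{\ell-1}'=0\qquad(1\le\ell\le H). \tag{9}
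$$

The same conclusion holds at all sufficiently close points with the same maps $G$.

**Step 3: the layers $s$ and $t$.** Let $s$ be the first hidden layer with $Q_s\succ0$, or let $s=H$ if there is none. Suppose, for a contradiction, that $R_\ell$ is singular for every hidden $\ell\ge s$.

Process $\ell=1,\dots,s-1$ in order. If $x_\ell=0$, add $\varepsilon zx_{\ell-1}'$ to $W_\ell$, where $0\ne z\in\ker Q_\ell$. Such a $z$ exists because $Q_\ell$ depends only on later weights, which have not yet been changed. Each change preserves $G$ and makes $x_\ell\ne0$. We end with $x_{s-1}\ne0$. If $s=H$, this already contradicts (9).

If $s<H$, the matrices $A_s$ and $G=A_sP_sB_s$ are unchanged for all masks. Since $Q_s\succ0$, so is $B_s$. Thus every $R_\ell$ with $\ell\ge s$ is unchanged and still singular.

Apply the transposed procedure to $W_H,\dots,W_{s+1}$. It preserves $G$ and $x_{s-1}$, and it makes $y_s\ne0$. All changes can be arbitrarily small, so this contradicts (9).

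Hence the original point has $Q_s\succ0$ and $R_t\succ0$ for some hidden layers $s\le t$.

#### The sufficient condition

Suppose an $r$-trap is given and $\lambda_r>\lambda_{r+1}$.

**Step 1: the weights $W^*$.** Give $W_1$ the first rows $v_1',\dots,v_r'$, and give $W_H$ the first columns $\sigma_1u_1,\dots,\sigma_ru_r$. In between, connect each active unit $i$ to active unit $i$ of the next layer with weight one. For $s\le\ell<t$, list the units as red, active, blue, and set

$$
W_{\ell+1}=\begin{pmatrix}\Phi_\ell&0&0\\F_\ell&I_r&0\\K_\ell&J_\ell&\Psi_\ell\end{pmatrix}.
$$

All other weights are zero.

In the upper-left $2\times2$ part, choose the red columns to be coordinate vectors, so that the red and active columns belonging to any one block are distinct. Condition (T2) permits this. In the lower-right $2\times2$ part, choose the blue rows in the same way, using (T3). We choose $K_\ell$ in Step 2.

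No input reaches a red unit, and no blue unit reaches the output. Therefore $G=M_{\kappa\wedge r}$.

We claim that no nonzero vector supported on the red and active units lies in $\ker Q_\ell$, for $s\le\ell\le t$. At $\ell=t$ there are no red units, and the claim follows by taking full widths. For smaller $\ell$, (4) reduces the claim to a vector $z$ supported in one block. If $z\in\ker Q_\ell$, then $W_{\ell+1}z\in\ker Q_{\ell+1}$. Its blue part lies in that kernel automatically, so its red and active part vanishes by downward induction. Our choice of columns then forces $z=0$.

By (T1), $Q_s\succ0$. Symmetrically, $R_t\succ0$.

**Step 2: the choice of $K_\ell$.** Let a tilde denote expectation conditional on $\kappa>r$. The widths remain independent under this conditioning. Put

$$
\tilde Z_\ell=\tilde P_\ell W_\ell\cdots W_{s+1}\tilde P_s .
$$

Omitting the zero rows of uncoloured inactive units, we arrange inductively that

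$$
\tilde Z_\ell=\begin{pmatrix}\phi&0\\ \xi&I_r\\ \zeta\xi&\zeta\end{pmatrix}
$$

for some matrices $\phi,\xi,\zeta$. The columns correspond to the red and active units of layer $s$. The form holds at $\ell=s$, where there are no blue rows.

Given it at $\ell$, choose $K_\ell=(J_\ell+\Psi_\ell\zeta)F_\ell$. The active rows of $W_{\ell+1}\tilde Z_\ell$ are $(F_\ell\phi+\xi,\ I_r)$. Its blue rows are $J_\ell+\Psi_\ell\zeta$ times its active rows. Multiplication by $\tilde P_{\ell+1}$ preserves this form.

Layer $t$ has no red units, so $\tilde Z:=\tilde Z_t$ has rank $r$ at $W^*$.

**Step 3: local minimality.** For $W$ near $W^*$, put

$$
\delta^2=\mathbb E\|U_\perp A_t\|^2+\mathbb E\|B_sV_\perp\|^2 .
$$

By continuity, $Q_s\succeq c_1I$ and $R_t\succeq c_1I$ nearby, for some $c_1>0$. Independence gives

$$
\mathbb E\,\nu(G)^2=\mathbb E\operatorname{Tr}(U_\perp A_tR_tA_t'U_\perp)+\mathbb E\operatorname{Tr}(V_\perp B_s'Q_sB_sV_\perp)\ge c_1\delta^2. \tag{10}
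$$

We have $\tilde G=\tilde A_t\tilde Z\tilde B_s$, and $\Xi=U'\tilde GV$ is invertible near $W^*$. Define

$$
Z^\circ=\tilde Z-\tilde Z\tilde B_sV\,\Xi^{-1}U'\tilde A_t\tilde Z .
$$

This matrix is continuous in $W$. It vanishes at $W^*$, as one sees by substituting a rank-$r$ factorization of $\tilde Z$. It also satisfies $U'\tilde A_tZ^\circ=0$ and $Z^\circ\tilde B_sV=0$. Hence

$$
\tilde G-\tilde GV\Xi^{-1}U'\tilde G=\tilde A_tZ^\circ\tilde B_s=(U_\perp\tilde A_t)\,Z^\circ\,(\tilde B_sV_\perp).
$$

So $\tilde G$ is within $o(1)\delta^2$ of a matrix of rank at most $r$, where $o(1)\to0$ as $W\to W^*$. Both sides of Lemma 3 are locally Lipschitz in $N$, so

$$
\|M-\tilde G\|^2\ge\|M-M_r\|^2+c\,\nu(\tilde G)^2-o(1)\delta^2 .
$$

Add the conditional variance of $G$, using $\|N\|^2\ge c\,\nu(N)^2$. This gives

$$
\mathbb E\big[\|M-G\|^2\mid\kappa>r\big]\ge\|M-M_r\|^2+c\,\mathbb E\big[\nu(G)^2\mid\kappa>r\big]-o(1)\delta^2 .
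$$

When $\kappa\le r$, Lemma 3 applies directly to $G$ with $j=\kappa$. Combining the two cases with (10), we conclude that

$$
L(W)-L(W^*)\ge\big(cc_1-o(1)\big)\delta^2\ge0
$$

for all $W$ sufficiently close to $W^*$. ∎

### A.5 Proofs of Corollary 1 and Proposition 2

**Corollary 1.** By Theorems 1 and 2, it suffices to decide when traps exist.

For item 1, take $s<t$ fully masked and colour nothing strictly between them. Conditions (T2) and (T3) hold for every $r\ge1$.

For item 2, necessarily $s=1$ and $t=2$. The two conditions then say that every block has at most $r$ units.

For the remaining statements, consider any trap. At an unmasked layer, (T2) gives $\mathrm{red}_\ell\le\mathrm{red}_{\ell+1}$. Since $\mathrm{red}_s>0=\mathrm{red}_t$, some layer in $[s,t)$ has more than one block. The same holds for $(s,t]$.

If all layers other than $j$ are unmasked, it follows that $s<j<t$, $\mathrm{red}_j\ge e-r$ and $\mathrm{blue}_j\ge f-r$. Hence $r\ge e+f-d_j$. As $r<\min(e,f)$, this is impossible when $d_j\le\max(e,f)$.

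Conversely, suppose layer $j$ is fully masked and $r\ge\max(1,e+f-d_j)$. Choose $s<j<t$ with $d_s=e$ and $d_t=f$. Colour $e-r$ units red in each of layers $s,\dots,j$, and $f-r$ other units blue in each of layers $j,\dots,t$. This is an $r$-trap. ∎

**Proposition 2.** Let $s$ and $t$ be the first and last masked layers. Then $G=A_tZB_s$, where $A_t$ and $B_s$ are deterministic and $Z=P_tW_t\cdots W_{s+1}P_s$.

Use the weights of A.4 for the trap in item 1. Let every red unit feed active unit 1 and every blue unit read active unit 1. If $t=s+1$, take $K_s=J_sF_s$.

Then $G=M_{k\wedge r}$, and $Z$ has rank $r$ for each $k>r$. Moreover,

$$
A_tZz=\sum_{i\le k\wedge r}z_i\sigma_iu_i+\sum_{r<i\le k}z_i\sigma_1u_1 .
$$

This vanishes for all $k$ only if $z=0$. Thus $Q_s\succ0$, and likewise $R_t\succ0$. Since $A_t$ and $B_s$ are deterministic, (10) holds.

Step 3 of the sufficiency proof now applies, conditioning separately on each value $k>r$. So these weights are a local minimum. Their loss is $L_r>L_\rho$. ∎

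### A.6 Proof of Theorem 3

Here we use the original, unwhitened weights.

**Step 1: a local minimum of $L$ with $\Omega=0$ is $\rho$-ordered.** Let $\Pi_\ell$ be the orthogonal projector onto $\ker Q_\ell$, and let $\Pi_H=0$. By (4), $\Pi_\ell$ is block diagonal, and $W_{\ell+1}\Pi_\ell=\Pi_{\ell+1}W_{\ell+1}\Pi_\ell$.

We show by downward induction that $\Pi_\ell W_\ell=0$. This is trivial at $\ell=H$. If it holds at $\ell+1$, then $W_{\ell+1}\Pi_\ell=0$, and

$$
0=\operatorname{Tr}(\Gamma_\ell\Pi_\ell)=\|W_{\ell+1}\Pi_\ell\|^2-\|\Pi_\ell W_\ell\|^2
$$

gives it at $\ell$. Thus every $z\in\ker Q_\ell$ satisfies $z_b'W_\ell=0$ for all blocks $b$. It follows that $\ker Q_\ell\subseteq\ker R_\ell$.

By Theorem 1, the point is $r$-ordered. If $r<\rho$, the necessity proof in A.4 provides a layer with $R_t\succ0$. Then $Q_t\succ0$ as well, contradicting (8).

**Step 2: the flow of the penalty.** With $\Gamma_0=\Gamma_H=0$, we have

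$$
\nabla_{W_\ell}\Omega=4(W_\ell\Gamma_{\ell-1}-\Gamma_\ell W_\ell).
$$

This is the initial velocity of the curve $W_\ell\mapsto e^{-4\theta\Gamma_\ell}W_\ell e^{4\theta\Gamma_{\ell-1}}$. Block-diagonal matrices commute with the masks, so $G$ is constant along that curve. Hence

$$
\langle\nabla L,\nabla\Omega\rangle=0\quad\text{everywhere}. \tag{11}
$$

Also $\langle W,\nabla\Omega\rangle=4\Omega$, because $\Omega$ is homogeneous of degree four.

Along the flow $\dot W=-\nabla\Omega$, the loss $L$ is therefore constant, and $\frac{d}{d\theta}\|W\|^2=-8\Omega$. Every trajectory is bounded and exists for all positive time. Along it, $\Omega$ is nonincreasing and integrable, so $\Omega\to0$.

**Step 3: local minima of $L+\mu\Omega$.** Let $W^*$ be one. Stationarity and (11) give $\nabla\Omega(W^*)=0$, and homogeneity gives $\Omega(W^*)=0$.

We use the following theorem of Absil & Kurdyka (2006): *every local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient descent flow.* Apply it to $\Omega$ at $W^*$. If $W$ is close enough to $W^*$, its trajectory $W(\theta)$ stays in a neighbourhood on which $L+\mu\Omega\ge L(W^*)$. Hence

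$$
L(W)=\lim_{\theta\to\infty}(L+\mu\Omega)(W(\theta))\ge L(W^*).
$$

So $W^*$ is a local minimum of $L$, and it is $\rho$-ordered by Step 1.

Conversely, $\rho$-ordered weights with $\Omega=0$ minimize both summands. To obtain such weights, start the flow at any $\rho$-ordered point and take a limit point. It has $\Omega=0$ and $L=L_\rho$, so it is $\rho$-ordered by Theorem 1. Finally, independence gives $\tau_i=\prod_\ell\Pr(k_\ell\ge i)$, which is the stated value. ∎
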